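# From NTK to NNGP at Large Depth: A Universal Crossover of the Mean Predictor in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Langevin learning at low temperature $T$, the mean predictor of an infinitely wide network first reaches the Neural Tangent Kernel (NTK) solution and then moves to the Neural Network Gaussian Process (NNGP) solution. The second stage is governed by integral equations involving the Neural Dynamical Kernel (NDK). Here we solve these equations for bias-free ReLU networks in the limit of large depth $L$, for a fixed set of normalized, non-parallel inputs with zero-mean labels. The crossover takes a time $9\pi^2\sigma_0^2/(TL^3)$. It is set by the initialization variance $\sigma_0^2$ rather than the prior variance $\sigma^2$, and it is over before the weights have changed appreciably. During the crossover, the input-dependent part of the predictor, which is of order $1/L$, keeps its shape. Its amplitude follows a curve that does not depend on the data, rising strictly from one sixth of the NNGP value to the full value with a stretched-exponential tail. If $\sigma\le\sigma_0$, the predictor then stays at the NNGP solution. If $\sigma>\sigma_0$ and one explicit statistic of the data is nonzero, it leaves that solution and grows exponentially large in $L$ before returning. The same scaling limit gives a law for representational drift in deep layers.

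## I. Introduction

Infinitely wide networks have two standard descriptions. Gradient descent leads to regression with the NTK [2], and Bayesian inference leads to regression with the NNGP kernel [3]. Avidan, Li and Sompolinsky [1] connected the two through Langevin dynamics (see also [4]). In their theory, a fast gradient-driven phase ends at the NTK predictor, and a slow diffusive phase, with time constant $\sigma^2/T$, ends at the NNGP predictor. For nonlinear networks they solved the diffusive equations numerically. In ReLU networks with one hidden layer, they found monotonic or nonmonotonic trajectories depending on $\sigma/\sigma_0$.

We ask what depth does to this second phase. How long does a deep network take to pass from one predictor to the other, and along what path?

Previous large-depth results concern the static kernels. Their asymptotics were derived in [5,6], and the NTK predictor for centered labels was found to be of order $1/L$ at criticality [6]. Ref. [7] relates the entries of the ReLU NTK to inverse distances between representations. Such expansions give access to the two endpoints of the diffusive phase. Scaling laws for signal propagation were developed in [8,9]. In particular, [9] finds that a decorrelation of size $\epsilon$ per layer, produced there by dropout, limits propagation in ReLU networks to a depth of order $\epsilon^{-1/3}$. This is the static counterpart of our exponent 3. To our knowledge, the trained trajectory has not been determined at large depth. Under the assumptions of Sec. II, we obtain the following results.

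1. A change of clock reduces the diffusive equations of a ReLU network to convolution equations, for all $\sigma$ and $\sigma_0$.

2. We find the mean predictor to leading order in $1/L$. It passes from NTK to NNGP on the time scale $9\pi^2\sigma_0^2/(TL^3)$. For $\sigma\le\sigma_0$ the approximation is uniform over all times.

3. The input-dependent part of the predictor changes only through a scalar gain. We prove that this gain increases strictly from $1/6$ to $1$, and we find its exact tail.

4. For $\sigma>\sigma_0$, the predictor later reaches a size $(\sigma/\sigma_0)^{L+o(L)}$, provided that an explicit statistic $S$ of the data is nonzero.

5. Under the prior dynamics, the tuning of a neuron in a deep layer $l$ decorrelates faster than its synapses by a factor of order $l^3$.

Proofs are given in the Supplemental Information (SI).

## II. Model

### A. Notations and Setup

We use the network of [1], with $L$ infinitely wide ReLU layers, no biases and one linear output. Inputs satisfy $|\mathbf x|^2=N_0$, and we write $c(\mathbf x,\mathbf x')=\mathbf x\cdot\mathbf x'/N_0$. The training set $\{\mathbf x_\mu,y_\mu\}_{\mu=1}^P$ and the test input $\mathbf x$ are fixed. We assume

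$$|c(\mathbf x_\mu,\mathbf x_\nu)|<1\ \ (\mu\ne\nu),\qquad |c(\mathbf x,\mathbf x_\mu)|<1,\qquad \sum_\mu y_\mu=0 .$$

The last condition holds in balanced binary classification. The vector of labels is denoted by $Y$.

Under the prior dynamics, each weight is a Gaussian process with variance $v$ and covariance $m$ given by

$$v(t)=\sigma^2+(\sigma_0^2-\sigma^2)e^{-2Tt/\sigma^2},\qquad m(t,t')=e^{-T(t-t')/\sigma^2}v(t'),\quad t\ge t'.$$

Let $\mathcal K^L$ and $\dot{\mathcal K}^L$ be the two-time kernels of the activations in layer $L$ and of their derivatives. The NDK is defined by

$$\mathcal K_d^L=m\,\dot{\mathcal K}^L\mathcal K_d^{L-1}+e^{-T(t-t')/\sigma^2}\mathcal K^L,\qquad \mathcal K_d^0=e^{-T(t-t')/\sigma^2}c. \tag{1}$$

Its matrix on the training inputs is $K_d^L$, and its vector between $\mathbf x$ and the training inputs is $k_d^L$.

### B. The Mean Predictor in the Diffusive Phase

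In the limit $T\to0$ with $Tt$ fixed, the equations of [1] for the mean predictor $f$ read

$$\int_{[0,t]}K_d^L(t,t')\,\nu(\mathrm dt')=Y,\qquad f(t,\mathbf x)=\int_{[0,t]}k_d^L(t,t',\mathbf x)^\top\nu(\mathrm dt'). \tag{2}$$

The unknown $\nu$ is the rescaled training error. It has an atom at zero, which represents the gradient-driven phase, and a locally integrable density. Thus $f(0,\mathbf x)$ is the NTK predictor $f_{NTK}(\mathbf x)$. We denote the NNGP predictor by $f_{GP}(\mathbf x)=k_{GP}^\top K_{GP}^{-1}Y$.

Ref. [1] derives Eq. (2) by the replica method. We take it as the definition of the model, and our theorems are statements about its solution.

## III. The Neural Dynamical Kernel at Large Depth

**The intrinsic clock:** The correlation coefficient of a weight between two times is $e^{-|\tau(t)-\tau(t')|}$, where

$$\tau(t)=\int_0^t\frac{T\,\mathrm dt'}{v(t')}=\frac12\log\Big[1+\frac{\sigma^2}{\sigma_0^2}\big(e^{2Tt/\sigma^2}-1\big)\Big].$$

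Let $\kappa(c)=\big[\sqrt{1-c^2}+(\pi-\arccos c)\,c\big]/\pi$ be the ReLU correlation map [11], and define

$$q_0(\tau;c)=e^{-\tau}c,\qquad q_l=e^{-\tau}\kappa(q_{l-1}),\qquad \theta_l=-\partial_\tau q_l. \tag{3}$$

The NDK then factorizes (SI Sec. A):

$$\mathcal K_d^L(t,t')=2^{-L}\,v(t)^{\frac{L+1}2}\,v(t')^{\frac{L-1}2}\,\theta_L\big(\tau(t)-\tau(t');c\big). \tag{4}$$

Let $F_L$ be the mean predictor for $\sigma=\sigma_0$, as a function of $\tau$, and let $\mathrm dF_L$ include the initial jump $F_L(0)$. For arbitrary variances, regarding $v$ also as a function of $\tau$,

$$f(\tau,\mathbf x)=\int_{[0,\tau]}\Big(\frac{v(\tau)}{v(\tau-\tau')}\Big)^{\frac{L+1}2}\mathrm dF_L(\tau'). \tag{5}$$

**The scaling functions:** Set

$$\eta=\frac{9\pi^2}{2L^2},\qquad \tau_L=\frac{9\pi^2}{L^3},\qquad u=\frac{\tau}{\tau_L}.$$

At relative depth $\xi=l/L$, the rescaled distance $(1-q_l)/\eta$ approaches a solution of

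$$\partial_\xi\psi_w=2\big(u-\psi_w^{3/2}\big),\qquad \psi_w(0,u)=w. \tag{6}$$

Identical inputs correspond to $w=0$. Distinct inputs correspond to the increasing limit $w\to\infty$. We define

$$D(u)=\psi_\infty(1,u)-\psi_0(1,u),\qquad G(u)=\psi_\infty(1,u)^{3/2}-u,$$

and put $d=-D'$, $g=-G'$ and $b=\partial_u\psi_\infty(1,u)$. Their initial values are

$$D(0)=G(0)=1,\qquad d(0)=\tfrac32,\qquad g(0)=\tfrac14,\qquad b(0)=\tfrac12 .$$

Eq. (6) is the Laplace equation for the total mass of a $3/2$-stable branching process [12]. The link between deep kernels and branching processes is due to [10].

**Dependence on the data:** To leading order, all distinct pairs of inputs have the same kernel. The first correction depends on the pair through the Abel function of $\kappa$,

$$h(c)=\lim_{l\to\infty}\frac{3\pi}{\sqrt2}\Big[\big(1-\kappa^{\circ l}(c)\big)^{-1/2}-\big(1-\kappa^{\circ l}(0)\big)^{-1/2}\Big].$$

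This strictly increasing function measures how many layers ahead of an orthogonal pair a given pair starts. The data enter our results only through $P$ and

$$H(\mathbf x)=\sum_\mu h\big(c(\mathbf x,\mathbf x_\mu)\big)\,y_\mu,\qquad S=\frac1P\sum_{\mu\ne\nu}h\big(c(\mathbf x_\mu,\mathbf x_\nu)\big)\,y_\nu .$$

## IV. Dynamics at Low $T$

### A. The Crossover from NTK to NNGP

A hat denotes the Laplace transform in $u$. We define functions $A$ and $B_P$ by

$$\int_{[0,\infty)}e^{-su}\,\mathrm dA=\frac{\hat g}{\hat d},\qquad \int_{[0,\infty)}e^{-su}\,\mathrm dB_P=\frac{\hat g}{\hat d}\,\frac{P\hat b}{\hat d+P\hat b}, \tag{7}$$

where the integrals include the jumps $A(0)$ and $B_P(0)$. Both functions are continuous on $[0,\infty)$ and tend to $1$.

**Theorem 1.** *Let $t_L=9\pi^2\sigma_0^2/(TL^3)$. Under the assumptions of Sec. II, as $L\to\infty$,*

$$f(t,\mathbf x)=\frac2L\Big[A(t/t_L)\,H(\mathbf x)-B_P(t/t_L)\,S\Big]+o(1/L). \tag{8}$$

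*If $\sigma\le\sigma_0$, the error is uniform over all $t\ge0$. If $\sigma>\sigma_0$, it is uniform over $0\le t\le M/(TL)$ for each fixed $M$. In both cases,*

$$f_{NTK}=\frac1{3L}\Big[H(\mathbf x)-\frac{P}{P+3}S\Big]+o(1/L),\qquad f_{GP}=\frac2L\big[H(\mathbf x)-S\big]+o(1/L).$$

The term containing $S$ is the same for all test inputs. For two inputs with $H(\mathbf x)\ne H(\mathbf x')$, we therefore obtain

$$\frac{f(ut_L,\mathbf x)-f(ut_L,\mathbf x')}{f_{GP}(\mathbf x)-f_{GP}(\mathbf x')}\longrightarrow A(u).$$

The limit is the same for every dataset and every choice of $P$, $\sigma$ and $\sigma_0$.

The time $t_L$ does not involve $\sigma$, so weight decay plays no part in the crossover. At times of order $t_L$, each weight still has correlation $1-O(L^{-3})$ with its initial value.

**Finite temperature:** The time scale $t_L$ persists if temperature and depth are scaled together. Take $\sigma^2=\sigma_0^2=2$ and $T=9\pi^2\varrho/L^2$, with $\varrho>0$ fixed. The solution of the finite-temperature equations of [1] then obeys Eq. (8) uniformly in $t$, with $\hat d$ replaced by $\hat d+\varrho$ in Eq. (7) (SI Sec. C).

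### B. The Shape of the Crossover

**Theorem 2.** *The gain $A$ increases strictly from $A(0)=1/6$ to $A(\infty)=1$. It satisfies $1-A(u)\le G(u)$ for all $u\ge0$, and*

$$1-A(u)\sim G(u)\sim3\sqrt3\,e^{\pi/(2\sqrt3)}\;u\,e^{-3u^{1/3}},\qquad u\to\infty .$$

At leading order, the NTK and NNGP predictors thus rank test inputs in the same way. The diffusive phase amplifies the differences between them sixfold, without overshoot. This offers an explanation for the observation in [1] that depth favors the NNGP in test bias.

### C. The Role of the Two Variances

For $\sigma\le\sigma_0$, Theorem 1 shows that the predictor stays within $o(1/L)$ of $f_{GP}$ once $t\gg t_L$. For $\sigma>\sigma_0$, this plateau can end.

**Theorem 3.** *Under the assumptions of Sec. II, suppose that $\sigma>\sigma_0$ and $S\neq0$. Then*

$$\lim_{L\to\infty}\frac1L\log\sup_{t\ge0}|f(t,\mathbf x)|=\log\frac{\sigma}{\sigma_0},$$

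*although $f(t,\mathbf x)\to f_{GP}(\mathbf x)=O(1/L)$ as $t\to\infty$ for each fixed large $L$.*

The mechanism is as follows. Fitting the data leaves a small trace in the mode that is constant across inputs, and this trace decays at a rate independent of $L$. Meanwhile, the growth of the weights amplifies it at a rate proportional to $L$. The predictor therefore approaches the Bayesian solution twice, once at times of order $t_L$ and again after the excursion.

## V. Representational Drift

In [1], hidden representations drift according to the prior dynamics, to leading order in the width. We measure the tuning of a neuron in layer $l$ by the difference $z^l(\mathbf x)-z^l(\mathbf x')$ of its preactivations for two non-parallel inputs. The correlation of this difference across a clock interval $\tau$ is

$$\frac{q_{l-1}(\tau;1)-q_{l-1}(\tau;c)}{1-\kappa^{\circ(l-1)}(c)} .$$

At $\tau=9\pi^2u/l^3$, Lemma 1 of the SI shows that this ratio converges, as $l\to\infty$, to $D(u)$. For large $u$ (SI Sec. D),

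$$D(u)\sim4\sqrt3\,\cosh\Big(\frac{\pi}{2\sqrt3}\Big)\,u^{2/3}e^{-3u^{1/3}}. \tag{9}$$

A deep neuron thus loses its tuning while the synapses remain almost perfectly correlated with their earlier values. This explains the short crossover. The part of the top-layer representation that distinguishes between inputs is renewed on the time scale $t_L$.

## VI. Discussion

Large depth makes the diffusive phase of a ReLU network solvable. It separates the time needed to reach the Bayesian mean, $t_L$, from the time needed for the weights to equilibrate, $\sigma^2/T$. It also makes the comparison between $\sigma$ and $\sigma_0$ decisive. The nonmonotonic ReLU trajectory reported in [1] has $\sigma>\sigma_0$, which is the side on which Theorem 3 finds an excursion. Our asymptotic results do not, however, cover that shallow example.

The width is taken to infinity before the depth, and $P$ is fixed. We have not quantified the error in Eq. (8), so we do not know how deep a network must be for it to be accurate. The theorems concern the mean predictor, whose fluctuations may equilibrate more slowly. Extensions to the covariance, to growing datasets and to other activations remain open.

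---

# Supplemental Information

Throughout, $L$ is large and $C$ denotes a constant independent of $L$. A function is *completely monotone* (CM) if it is the Laplace transform of a positive measure on $[0,\infty)$. Such functions are log-convex. If CM functions converge pointwise on $(0,\infty)$, the limit is CM and all derivatives converge there.

## A. The Intrinsic Clock

Since $v'=2T-2Tv/\sigma^2$, we have $m(t,t')=\sqrt{v(t)v(t')}\,e^{-(\tau(t)-\tau(t'))}$. The ReLU kernels [1,11] are therefore

$$\mathcal K^L=2^{-L}\big(v(t)v(t')\big)^{L/2}\kappa(q_{L-1}),\qquad \dot{\mathcal K}^L=\tfrac12\kappa'(q_{L-1}).$$

Differentiating Eq. (3) gives

$$\theta_0=q_0,\qquad \theta_l=q_l+e^{-\tau}\kappa'(q_{l-1})\,\theta_{l-1}. \tag{A1}$$

Eq. (4) follows from Eqs. (1) and (A1) by induction.

The Taylor coefficients of $\kappa$ are nonnegative and sum to one. Hence

$$q_L(\tau;c)=\sum_{j\ge0,\,n\ge1}p_{jn}\,c^je^{-n\tau},\qquad p_{jn}\ge0. \tag{A2}$$

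Also $0\le\kappa'\le1$, so Eq. (A1) gives $|\theta_l|\le l+1$. Together these imply that $\partial_\tau\theta_L$ is integrable.

Let $\Theta$ and $\theta$ be the training matrix and test vector of $\theta_L$, and put $\omega_L=(\sigma_0^2/v)^{(L+1)/2}$. We absorb the factor $2^{-L}\sigma_0^{L+1}v(t')^{(L-1)/2}$ into $\nu$ and use $\tau$ as the time variable. Eq. (2) becomes

$$\Theta*\nu=\omega_LY,\qquad \omega_Lf=\theta^\top*\nu .$$

The matrix $\Theta(0)$ is invertible for large $L$, since Lemma 1 below gives $2\Theta(0)/L\to\frac12\mathbf 1\mathbf 1^\top+\frac32I$. Differentiation then gives a Volterra equation of the second kind with an integrable kernel, which has a unique solution.

If $\nu_0$ is the solution for $\omega_L\equiv1$, the general solution is $\nu_0*(\delta_0+\omega_L')$. Thus $\omega_Lf=\omega_L*\mathrm dF_L$, which is Eq. (5).

## B. The Scaling Limit of the Kernel

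We begin with Eq. (6). Its flow is order preserving and nonexpanding, and $\psi_w(\xi,0)=(\xi+w^{-1/2})^{-2}$. The variational equation gives

$$\partial_u\psi_w(\xi,u)=2\int_0^\xi\exp\Big(-3\int_{\xi'}^\xi\sqrt{\psi_w}\Big)\mathrm d\xi'. \tag{B1}$$

This extends to $w=0$ and $w=\infty$ by dominated convergence. In particular,

$$\xi^{-2}\le\psi_\infty(\xi,u)\le\xi^{-2}+2u\xi. \tag{B2}$$

At $\xi=1$ and $u=0$, Eq. (B1) equals $2$ for $w=0$ and $1/2$ for $w=\infty$. This gives the initial values in Sec. III.

The function $\Gamma=\psi_\infty^{3/2}-u$ satisfies $\partial_\xi\Gamma=-3\sqrt{\psi_\infty}\,\Gamma$, and $\xi^3\Gamma\to1$ as $\xi\to0$. Consequently,

$$G=\exp\Big(-3\int_0^1\big(\sqrt{\psi_\infty}-\xi^{-1}\big)\mathrm d\xi\Big),\qquad \gamma:=\frac gG=3\int_0^1\partial_u\sqrt{\psi_\infty}\,\mathrm d\xi. \tag{B3}$$

Now define

$$\Psi_L(u;c)=\frac{1-q_L(\tau_Lu;c)}{\eta},\qquad D_L=\Psi_L(\cdot;0)-\Psi_L(\cdot;1),\qquad G_{L,c}=L\big[\Psi_L(\cdot;0)-\Psi_L(\cdot;c)\big].$$

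**Lemma 1.** *Let $|c|<1$. For every $u\ge0$,*

$$\Psi_L(u;1)\to\psi_0(1,u),\qquad \Psi_L(u;c)\to\psi_\infty(1,u),\qquad G_{L,c}(u)\to2h(c)G(u),$$

*and the first derivatives in $u$ also converge. Moreover, $D_L(u)+|G_{L,c}(u)|\le Ce^{-u^{1/3}/C}$.*

*Proof.* **The case $u=0$.** As a convergent series in $\sqrt\varepsilon$,

$$1-\kappa(1-\varepsilon)=\varepsilon-\frac{2\sqrt2}{3\pi}\varepsilon^{3/2}+O(\varepsilon^{5/2}).$$

Put $n_l(c)=\frac{3\pi}{\sqrt2}(1-\kappa^{\circ l}(c))^{-1/2}$. Then $n_{l+1}=\Omega(n_l)$, where $\Omega(n)=n+1+O(1/n)$ and $\Omega'(n)=1+O(n^{-2})$.

Since $\kappa^{\circ l}(c)\uparrow1$, we get $n_l/l\to1$. By monotonicity this is uniform for $|c|\le\bar c<1$. A difference $n_l(c)-n_l(c')$ is multiplied at each step by a positive factor $1+O(l^{-2})$. Hence $h$ exists and is strictly increasing. Finally $\Psi_L(0;c)=L^2/n_L(c)^2$, so $G_{L,c}(0)\to2h(c)$.

**Convergence of $\Psi_L$.** Let $u\le U$ and $|c|\le\bar c$, and put $X_l=(1-q_l)/\eta$. The bound $|\theta_l|\le l+1$ gives

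$$\big|X_l-L^2/n_l(c)^2\big|\le2u(l+1)/L. \tag{B4}$$

While $X_l$ is bounded, the recursion reads

$$X_{l+1}=X_l+\frac2L\big(u-X_l^{3/2}\big)+O(L^{-3}).$$

This is an Euler scheme for Eq. (6). Start it at $l=\lfloor\delta L\rfloor$. By Eqs. (B2) and (B4), its initial value is within $4U\delta+o(1)$ of $\psi_\infty(\delta,u)$, and the flow does not increase this error. Letting $\delta\to0$ gives $X_{\lfloor\xi L\rfloor}\to\psi_\infty(\xi,u)$, uniformly in $c$ and locally uniformly in $\xi>0$. For $c=1$, the scheme starts at $X_0=O(1/L)$ and converges to $\psi_0$.

Next, Eq. (A1) gives

$$\theta_l=\sum_{j\le l}q_j\prod_{i=j}^{l-1}e^{-\tau}\kappa'(q_i).$$

Each term has absolute value at most one, and $\kappa'(q_i)=1-3\sqrt{X_i}/L+O(L^{-3})$ for bounded $X_i$. Dominated convergence and Eq. (B1) give $2\theta_{\lfloor\xi L\rfloor}/L\to\partial_u\psi(\xi,u)$. Since $\partial_u\Psi_L=2\theta_L/L$, the derivatives converge.

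**Convergence of $G_{L,c}$.** We have $\partial_cq_L=e^{-(L+1)\tau}\prod_{l<L}\kappa'(q_l)>0$, so

$$-\partial_u\log\partial_cq_L=\tau_L\Big[L+1+\sum_{l<L}\theta_l\frac{\kappa''(q_l)}{\kappa'(q_l)}\Big].$$

Here $\kappa''(q)=1/(\pi\sqrt{1-q^2})$ and $-\bar c\le q_l\le\kappa^{\circ l}(\bar c)$. The $l$-th summand is therefore bounded by $C(l+1)^2$. At $l=\lfloor\xi L\rfloor$ it is asymptotic to $L^2\partial_u\psi_\infty/(6\pi^2\sqrt{\psi_\infty})$.

By Eq. (B3), the whole expression converges to $\gamma(u)$, boundedly for $u\le U$ and uniformly in $c$. Thus

$$\frac{\partial_cq_L(\tau_Lu;c)}{\partial_cq_L(0;c)}\to G(u)$$

uniformly in $c$, together with its derivative in $u$. Multiply by $(L/\eta)\,\partial_cq_L(0;c)$, integrate from $0$ to $c$, and use the case $u=0$.

**The tail bound.** By Eq. (A2), it suffices to treat $0\le c\le1$. Put $\Delta_l(\tau)=q_l(\tau;c)-q_l(\tau;0)$. Eq. (A2) and the convexity of $\kappa$ give

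$$\Delta_l(\tau)\le\Delta_l(0),\qquad \Delta_{l+1}\le e^{-\tau}\kappa'\big(q_l(\tau;1)\big)\Delta_l .$$

At $l_0=\lfloor L/2\rfloor$, the value $\Delta_{l_0}(0)$ is $O(\eta)$ for $c=1$ and $O(\eta/L)$ for $c<1$. It remains to show, for $u\ge1$ and $l\ge l_0$, that

$$e^{-\tau}\kappa'\big(q_l(\tau;1)\big)\le e^{-\tau^{1/3}/C}.$$

This is clear when $\tau$ exceeds a small constant. Otherwise, the increasing sequence $\varepsilon_l=1-q_l(\tau;1)$ satisfies $\varepsilon_{l+1}-\varepsilon_l\ge\tau/2-C\varepsilon_l^{3/2}$ as long as $\varepsilon_l\le1/4$. Hence $\varepsilon_l\ge\min(l\tau/4,\tau^{2/3}/C)$. For $l\ge l_0$ and $u\ge1$, this is at least $\tau^{2/3}/C$. The inequality $\kappa'(1-\varepsilon)\le1-\sqrt{2\varepsilon}/\pi$ completes the proof. ∎

## C. The Mean Predictor: Proof of Theorem 1

Let $\mathcal W$ be the Banach algebra of measures on $[0,\infty)$ consisting of an atom at zero and an integrable density. The product is convolution and the norm is total variation. We identify each element with its Laplace transform, and we use two classical facts.

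- **Paley–Wiener theorem** [13, Ch. 2, Thm. 4.1]. An element of $\mathcal W$ is invertible if its atom is nonzero and its transform has no zero in $\operatorname{Re}s\ge0$.
- **Resolvent of the first kind** [13, Ch. 5, Thm. 5.4]. If $k\ne0$ is CM and locally integrable, there is a measure $\ell$ with $s\hat k\hat\ell=1$. It consists of an atom $1/k(0+)$ at zero and a locally integrable CM density.

### 1. Convergence of the kernels in $\mathcal W$

Put $b_L=\partial_u\Psi_L(\cdot;0)$, $d_L=-D_L'$ and $e_{L,c}=-G_{L,c}'$. The rescaled kernel $\partial_u\Psi_L(\cdot;c)$ equals $b_L+d_L$ for $c=1$, and $b_L+e_{L,c}/L$ for $|c|<1$.

By Eq. (A2), the functions $b_L$, $D_L$, $G_{L,|c|}$ and $G_{L,c}+G_{L,|c|}$ are CM. Hence $b$, $D$ and $G$ are CM as well.

Write $\tilde k=(1+s)\hat k$, which is the transform of $k(0)\delta_0+k+k'$. The nonnegative functions $d_L$ and $-d_L'$ converge pointwise on $(0,\infty)$. Their integrals, $D_L(0)$ and $d_L(0)$, converge to the integrals of the limits. Scheffé's lemma, applied also to the other CM functions, gives

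$$\tilde d_L\to\tilde d,\qquad \tilde e_{L,c}\to2h(c)\,\tilde g\qquad\text{in }\mathcal W. \tag{C1}$$

Since $d$ is CM and integrable, $\operatorname{Re}\hat d>0$ on $\operatorname{Re}s\ge0$. Thus $\tilde d$ is invertible.

The function $b$ is not integrable, because $\psi_\infty(1,u)>u^{2/3}$. We therefore work with reciprocals, and claim that

$$\beta_L:=1/\tilde b_L\ \to\ \beta:=1/\tilde b\quad\text{in }\mathcal W,\qquad \beta(0)=0. \tag{C2}$$

Let $\ell_L$ and $\ell$ be the resolvents of the first kind of $b_L$ and $b$, so that $\beta_L=s\hat\ell_L/(1+s)$. Since $\hat b_L\to\hat b$ for $s>0$, the measures $\ell_L$ converge vaguely to $\ell$. Their atoms converge because $b_L(0)\to b(0)$. Their densities are monotone, so they converge pointwise, and in $L^1(0,U)$ for each $U$. Also $\ell(\infty)=1/\int b=0$, which gives $\beta(0)=0$.

Split each density as

$$\ell_L=\big(\ell_L-\ell_L(U)\big)_++\min\big(\ell_L,\ell_L(U)\big).$$

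The first part converges in $L^1$. The second is a mixture of indicators of intervals $[0,z]$, $z\le\infty$, with total weight $\ell_L(U)$. Multiplication by $s/(1+s)$ maps each indicator to $(1-e^{-sz})/(1+s)$, which has norm at most $2$. Thus $\limsup\|\beta_L-\beta\|\le4\ell(U)$. Letting $U\to\infty$ proves Eq. (C2).

### 2. Solution for equal variances

In the variable $u$, the transform of $\mathrm dF_L$ is $\Phi_L=\tilde k^\top\tilde K^{-1}Y$, where

$$\tilde K=\beta_L^{-1}\mathbf 1\mathbf 1^\top+\tilde d_LI+\tilde E/L,\qquad \tilde k=\beta_L^{-1}\mathbf 1+\tilde e/L .$$

The matrix $\tilde E$ has zero diagonal. Its other entries, and those of the vector $\tilde e$, are the $\tilde e_{L,c}$ at the corresponding overlaps.

Put $N=(\tilde d_LI+\tilde E/L)^{-1}$ and $n=\mathbf 1^\top N\mathbf 1$. The Sherman–Morrison formula gives

$$L\Phi_L=\tilde e^\top NY+\frac{R}{\beta_L+n},\qquad R=\Big(1-\frac{\tilde e^\top N\mathbf 1}L\Big)L\,\mathbf 1^\top NY. \tag{C3}$$

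Because $\mathbf 1^\top Y=0$, we have $L\,\mathbf 1^\top NY=-\tilde d_L^{-1}\mathbf 1^\top\tilde ENY$. By Eq. (C1) and the continuity of inversion,

$$N\to I/\tilde d,\qquad n\to P/\tilde d,\qquad R\to-2PS\,\tilde g/\tilde d^{\,2}.$$

The limiting denominator is $\beta+P/\tilde d=(1+s)^{-1}(1/\hat b+P/\hat d)$. It has a positive atom, and $\operatorname{Re}(1/\hat b+P/\hat d)>0$ on $\operatorname{Re}s\ge0$. It is therefore invertible, and

$$L\Phi_L\to2H(\mathbf x)\,\frac{\hat g}{\hat d}-2S\,\frac{\hat g}{\hat d}\,\frac{P\hat b}{\hat d+P\hat b}\qquad\text{in total variation.} \tag{C4}$$

Taking $s\to\infty$ gives the atoms $A(0)=1/6$ and $B_P(0)=P/(6(P+3))$. Taking $s=0$ gives $A(\infty)=B_P(\infty)=1$.

The atom of $\Phi_L$ is $f_{NTK}$. Its total mass is $f_{GP}$, because $\int_0^\infty\theta_L\,\mathrm d\tau=\kappa^{\circ L}(c)$ is proportional to the NNGP kernel. This proves the two endpoint formulas.

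### 3. Unequal variances

We insert Eq. (C4) into Eq. (5). The function $\log v$ is Lipschitz in $\tau$. For $\tau'\le U\tau_L$, the weight in Eq. (5) is therefore $1+O(U/L^2)$, uniformly in $\tau$.

If $\sigma\le\sigma_0$, this weight is always at most one. If $\sigma>\sigma_0$, it is bounded by a constant for $t\le M/(TL)$. In either case, Eq. (C4) makes the contribution of $\tau'>U\tau_L$ to $Lf$ uniformly small when $U$ is large. This proves Eq. (8) with argument $\tau(t)/\tau_L$.

Finally, $\tau(t)=(Tt/\sigma_0^2)(1+O(Tt))$ and $\tau(t)\ge Tt/C$. The functions $A$ and $B_P$ are continuous on $[0,\infty]$, so the argument can be replaced by $t/t_L$. ∎

**Finite temperature.** The finite-temperature equations of [1] are Eq. (2) with $\nu(\mathrm dt)=(Y-f_{\rm train})\,\mathrm dt$ and with $f_{\rm train}(t)$ in place of $Y$ in the first equation. For the parameters of Sec. IV A, they give $\Phi_L=\hat k^\top(\hat K+\varrho I)^{-1}Y$.

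Eq. (C3) then holds with $N=(1+s)^{-1}\big((\hat d_L+\varrho)I+\hat E/L\big)^{-1}$. The element $\hat d+\varrho$ is invertible in $\mathcal W$, and the limiting denominator has atom $1/b(0)$. The rest of the argument is unchanged.

## D. The Gain Function: Proof of Theorem 2

### 1. The inequality $-\gamma'\le\gamma^2$

Put $Q=\sqrt{\psi_\infty(1,u)}$, $\zeta=Q-1$ and $r=u/Q^3\in[0,1)$. Separation of variables in Eq. (6) gives $\int_{Q^2}^\infty\mathrm dw/(w^{3/2}-u)=2$. Expanding in $u$,

$$\zeta=\sum_{k\ge1}\frac{r^k}{3k+1}.$$

Eq. (6) has the symmetry $\psi_\infty(\xi,u)=\xi^{-2}\psi_\infty(1,u\xi^3)$. Differentiating at $\xi=1$ gives

$$uQ'=\frac{Q^2-G}{3Q}=\frac{Q(Qr-\zeta)}3 .$$

Since $G=Q^3-u$, it follows that $\gamma=\zeta/u$, and then

$$3u^2(\gamma^2+\gamma')=r(1+\zeta)^2-4\zeta+2\zeta^2 .$$

The right side is a power series in $r$ with no constant or linear term. With $a_j=\sum_{i=1}^j1/(3i+1)$ and $a_0=0$, its coefficient of $r^k$ is

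$$\frac2{3k-2}-\frac4{3k+1}+\frac{4a_{k-1}}{3k+2}+\frac{2a_{k-2}}{3k-1}.$$

For $k=2$ this equals $3/56$. For $k\ge3$ we have $4a_{k-1}>3/2$ and $2a_{k-2}\ge1/2$. Since $\frac1{3k-2}+\frac1{3k+2}\ge\frac2{3k}$, the positive terms sum to at least $4/(3k)$. All these coefficients are therefore positive, and $-\gamma'\le\gamma^2$.

### 2. The ratio $g/d$ is strictly increasing

For $0<w<\infty$, let

$$J_w=\partial_w\psi_w(1,u)=\exp\Big(-3\int_0^1\sqrt{\psi_w}\,\mathrm d\xi\Big),\qquad \gamma_w=-\partial_u\log J_w .$$

Then $d=\int_0^\infty J_w\gamma_w\,\mathrm dw$.

The derivatives $\phi_1=\partial_u\psi_w$ and $\phi_2=-\partial_u^2\psi_w$ vanish at $\xi=0$ and satisfy

$$\partial_\xi\phi_1=2-3\sqrt{\psi_w}\,\phi_1,\qquad \partial_\xi\phi_2=\tfrac32\psi_w^{-1/2}\phi_1^2-3\sqrt{\psi_w}\,\phi_2 .$$

Since $\psi_w$ increases with $w$, both are nonnegative and decrease with $w$. The same is then true of

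$$\gamma_w=\frac32\int_0^1\frac{\phi_1}{\sqrt{\psi_w}}\,\mathrm d\xi,\qquad -\gamma_w'=\int_0^1\Big(\frac{3\phi_2}{2\sqrt{\psi_w}}+\frac{3\phi_1^2}{4\psi_w^{3/2}}\Big)\mathrm d\xi .$$

By Eq. (B3), $\gamma_w\downarrow\gamma$ as $w\to\infty$. Hence $\gamma_w-\gamma$ is positive and nonincreasing in $u$.

Put $V=-\gamma'$, so that $-\gamma_w'\ge V$ and $V\le\gamma^2<\gamma\gamma_w$. Then

$$-\partial_u\log(J_w\gamma_w)=\gamma_w-\frac{\gamma_w'}{\gamma_w}\ge\gamma_w+\frac V{\gamma_w}>\gamma+\frac V\gamma=-\partial_u\log g .$$

Each ratio $J_w\gamma_w/g$ is thus strictly decreasing. So is their integral, $d/g$.

### 3. Monotonicity of $A$

This step follows the classical Kaluza argument for log-convex kernels. Write $\mathrm dA=\frac16\delta_0+\alpha(u)\,\mathrm du$ with $\alpha\in L^1$. By Eq. (7), $g=d/6+d*\alpha$. Differentiate this identity, and subtract $d'/d$ times the identity itself. For almost every $u$,

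$$d(0)\,\alpha(u)=d(u)\Big(\frac gd\Big)'(u)+\int_0^u\Lambda(u,z)\,\alpha(z)\,\mathrm dz,$$

where

$$\Lambda(u,z)=d(u-z)\Big[\frac{d'}d(u)-\frac{d'}d(u-z)\Big].$$

Log-convexity of $d$ gives $0\le\Lambda(u,z)\le|d'(u-z)|$. The integral operator is therefore positive, and its norm on $L^1(e^{-u}\mathrm du)$ is less than $\int|d'|=d(0)$. Its Neumann series converges and gives $\alpha\ge d\,(g/d)'/d(0)$. Hence $A$ is strictly increasing.

### 4. The tail

Write $\psi_\infty(1,u)=u^{2/3}p_\infty^2$ and $\psi_0(1,u)=u^{2/3}p_0^2$. An antiderivative of $p/(p^3-1)$ is

$$\Pi(p)=\tfrac13\log|p-1|-\tfrac16\log(p^2+p+1)+\tfrac1{\sqrt3}\arctan\tfrac{2p+1}{\sqrt3}.$$

Separation of variables gives $u^{1/3}=\Pi(\infty)-\Pi(p_\infty)=\Pi(0)-\Pi(p_0)$. As $u\to\infty$, therefore,

$$p_\infty-1\sim\sqrt3\,e^{\pi/(2\sqrt3)}e^{-3u^{1/3}},\qquad 1-p_0\sim\sqrt3\,e^{-\pi/(2\sqrt3)}e^{-3u^{1/3}}.$$

These give the asymptotics of $G=u(p_\infty^3-1)$ and of $D=u^{2/3}(p_\infty^2-p_0^2)$ stated in Theorem 2 and Eq. (9).

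In particular $D=o(G)$. By convexity $d(u)\le D(u-1)$, so $d=o(G)$ as well. Moreover $G*G\le CG$. This follows from $G\asymp(1+u)e^{-3u^{1/3}}$ and

$$u^{1/3}-(u-z)^{1/3}\le(2^{1/3}-1)\,z^{1/3},\qquad 0\le z\le u/2 .$$

Put $\bar A=1-A$. Integrating $g=d*\mathrm dA$ gives $d*\bar A=G-D$. Since $\bar A$ decreases and $G\le1$,

$$\bar A\,(1-D)\le G-D\le G\,(1-D).$$

Hence $\bar A\le G$.

For the lower bound, evaluate the convolution at $u+z_0$ and split the integral at $z_0$:

$$(G-D)(u+z_0)\le\bar A(u)+\Big(\sup_{z\ge z_0}\frac{d(z)}{G(z)}\Big)(G*G)(u+z_0).$$

Divide by $G(u)$, let $u\to\infty$, and then let $z_0\to\infty$. This gives $\liminf\bar A/G\ge1$. ∎

## E. The Late Excursion: Proof of Theorem 3

For fixed $L$, the weight in Eq. (5) is at most $(\sigma/\sigma_0)^{L+1}$. It tends to one as $\tau\to\infty$ at fixed $\tau'$. Since $\|\mathrm dF_L\|=O(1/L)$, this proves both the upper bound and the convergence to $f_{GP}$. It remains to prove the lower bound.

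### 1. Fast and slow parts

Rewrite Eq. (C3) as

$$L\Phi_L=\Phi_L^{\rm fast}-\chi_L\beta_L,\qquad \Phi_L^{\rm fast}=\tilde e^\top NY+\frac Rn,\qquad \chi_L=\frac{R}{n(\beta_L+n)}.$$

Both $\Phi_L^{\rm fast}$ and $\chi_L$ converge in $\mathcal W$. The total mass of $\chi_L$ tends to $-2S/P$.

The first absolute moment of $\tilde d_L$ is at most $\int D_L+D_L(0)$, which is bounded by Lemma 1. The same argument applies to $\tilde e_{L,c}$, written as a difference of CM parts.

Multiplication by $u$ is a derivation for convolution. Bounded first moments are therefore preserved under products and under inverses of bounded norm. It follows that $\Phi_L^{\rm fast}$ has a bounded first moment in $u$. Its variation on $\{\tau\ge\tau_0\}$ is then $O(L^{-3})$ for every fixed $\tau_0>0$.

### 2. The limit of the slow part

We now use the variable $\tau$, with Laplace variable $p=s/\tau_L$. Let $j_L$ be the resolvent of the first kind of $\theta_L(\cdot;0)$. Then

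$$\beta_L=\frac{\eta\,p\,\hat j_L(p)}{1+\tau_Lp}.$$

As $L\to\infty$, $q_L(\tau;0)$ increases to the solution $q_*(\tau)\in[0,1]$ of $q=e^{-\tau}\kappa(q)$. This function is CM, and $1-q_*\asymp\tau^{2/3}$ near zero. Thus $\theta_*=-q_*'$ is CM, integrable and unbounded.

For $p>0$, we have $\hat\theta_L=q_L(0;0)-p\hat q_L\to\hat\theta_*$. Hence $j_L$ converges vaguely to the resolvent $j_*$ of $\theta_*$, which is a CM function with no atom. It is not constant, since otherwise $\hat\theta_*$ would be constant. Consequently $j_*'<0$ on $(0,\infty)$.

### 3. The lower bound

Fix $\tau_1>0$ and a smooth, nonzero function $\varphi\ge0$ supported in $[\tau_1,\tau_1+1]$. Define

$$I_L=\int_0^{\tau_1+1}\omega_L\,\mathrm d\tau\ \ge\ \frac1{CL},\qquad \varphi_L(\tau)=\frac1{I_L}\int_0^\infty\varphi(\tau+z)\,\omega_L(z)\,\mathrm dz .$$

Since $v$ is strictly increasing, $\omega_L/I_L$ is an approximate identity on $[0,\tau_1+1]$. Hence $\varphi_L\to\varphi$ in $C^1[0,\infty)$. Also, $\varphi_L$ vanishes beyond $\tau_1+1$ and is exponentially small in $L$ on $[0,\tau_1/2]$.

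The identity $\omega_Lf=\omega_L*\mathrm dF_L$ gives

$$\frac{L}{\eta I_L}\int\varphi\,\omega_Lf\,\mathrm d\tau=\frac1\eta\int\varphi_L\,\mathrm d\Phi_L^{\rm fast}+\iint\varphi_L'(\tau+\tau')\,j_L(\mathrm d\tau)\,\rho_L(\mathrm d\tau'),$$

where $\rho_L$ is the measure with transform $\chi_L/(1+\tau_Lp)$.

The first term on the right is $O(1/L)$, by Step 1. The measures $\rho_L$ have bounded variation and concentrate at zero, with total mass tending to $-2S/P$. The second term therefore converges to

$$-\frac{2S}P\int\varphi'j_*\,\mathrm d\tau=\frac{2S}P\int\varphi\,j_*'\,\mathrm d\tau\ne0 .$$

Since $\omega_L$ is decreasing, we conclude that

$$\sup_{\tau_1\le\tau\le\tau_1+1}|f(\tau,\mathbf x)|\ \ge\ \frac1{CL^4}\Big(\frac{v(\tau_1)}{\sigma_0^2}\Big)^{\frac{L+1}2}.$$

Take logarithms, divide by $L$ and let $L\to\infty$. Then let $\tau_1\to\infty$, so that $v(\tau_1)\to\sigma^2$. ∎
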